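# A Short Proof of the RIP Error Bound for Reconstruction of Discrete-Valued Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper gives a short, self-contained proof of the error bound of Hayakawa and Hayashi for sum-of-absolute-value (SOAV) optimization under the restricted isometry property (RIP). As in their theorem, the true vector is $K$-sparse and feasible, and the weights are nonnegative with a positive sum at each zero of that vector. We replace the small entries of the reconstruction error by one explicit sparse vector and apply the polarization identity once. Neither a partition into blocks nor a convex decomposition into sparse vectors is needed. The argument also reduces the bound and relaxes its condition from $\delta_{2K}<1/(\sqrt2c+1)$ to $\delta_{2K}<1/\sqrt{1+c^2}$, where $c$ is determined by the weights and the true vector.

***key words:*** *sum-of-absolute-value optimization, restricted isometry property, compressed sensing, error bound*

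## 1. Introduction

In massive multiple-input multiple-output (MIMO) signal detection, the error of a reliable tentative decision is a sparse vector with entries in a finite set. Hayakawa and Hayashi [1] reconstruct such a vector by sum-of-absolute-value (SOAV) optimization [2]. Their main theorem bounds the reconstruction error under the restricted isometry property (RIP).

Bounds of this kind are usually proved in one of two ways. The first, used by Candès [3] and followed in [1], sorts the error and cuts it into blocks of equal size. Its short textbook version [4], [5] treats noiseless $\ell_1$ optimization with $\delta_{2K}<1/3$, which does not cover the range of the theorem in [1]. The second, due to Cai and Zhang [6] (see also [7]), writes the small entries of the error as a convex combination of sparse vectors. It reaches the optimal condition for $\ell_1$ optimization, and it has been carried over to weighted $\ell_1$ optimization [8], general regularizers [9], and the LASSO [10].

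This paper proposes a proof that needs neither decomposition. The small entries enter the RIP estimate through a single linear functional. We can therefore replace them by one sparse vector on which that functional is no larger, and this vector can be written down explicitly. One application of the polarization identity then gives a linear inequality for the error. Under the hypotheses of [1], we obtain the full theorem of [1], with a milder condition and smaller constants.

The notation is as follows. A vector is called $K$-sparse when at most $K$ of its entries are nonzero. For an index set $\mathcal I\subset\{1,\dots,N\}$, we write $|\mathcal I|$ for its size and $\mathcal I^{\mathrm c}$ for its complement. The vector $\boldsymbol a_{\mathcal I}$ agrees with $\boldsymbol a$ on $\mathcal I$ and vanishes elsewhere. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ have their usual meanings.

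## 2. System Model

Let $b_0=0,b_1,\dots,b_L$ be distinct real numbers, and let $\boldsymbol e\in\{b_0,\dots,b_L\}^N$ be $K$-sparse, where $K\ge1$. We are given a real matrix $\boldsymbol H$ and an observation $\boldsymbol y'$ with $\|\boldsymbol y'-\boldsymbol H\boldsymbol e\|_2\le\varepsilon$. For weights $q_{\ell,j}\ge0$, let $\boldsymbol e_{\mathrm{est}}$ be any solution of

$$
\underset{\boldsymbol x\in\mathbb R^N}{\text{minimize}}\ \sum_{j=1}^N\sum_{\ell=0}^Lq_{\ell,j}|x_j-b_\ell|\quad\text{subject to}\quad\|\boldsymbol y'-\boldsymbol H\boldsymbol x\|_2\le\varepsilon. \tag{1}
$$

**Definition 1** (restricted isometry constant): $\delta_{2K}$ is the least $\delta\ge0$ such that every $2K$-sparse $\boldsymbol x$ satisfies

$$
(1-\delta)\|\boldsymbol x\|_2^2\le\|\boldsymbol H\boldsymbol x\|_2^2\le(1+\delta)\|\boldsymbol x\|_2^2. \tag{2}
$$

We abbreviate $\delta=\delta_{2K}$ and, following [1], put

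$$
\mathcal J_\ell=\{j\mid e_j=b_\ell\},\quad Q_j=\sum_{\ell=0}^Lq_{\ell,j},\quad Q_{\min}=\min_{j\in\mathcal J_0}Q_j,\quad I=\sum_{j\in\mathcal J_0}\sum_{\ell=1}^L\frac{q_{\ell,j}}{Q_{\min}}|b_\ell|. \tag{3}
$$

We assume $\mathcal J_0\ne\emptyset$ and $Q_{\min}>0$. These assumptions are implicit in [1], since (3) is otherwise undefined.

## 3. Conventional Error Bound

The result to be proved is the following.

**Theorem 1** ([1, Theorem 1]): In the setting of Section 2, define

$$
c=\sqrt{\frac1K\sum_{\ell=1}^L\sum_{j\in\mathcal J_\ell}r_{\ell,j}^2},\quad r_{\ell,j}=\max\left(\frac{Q_j-q_{\ell,j}}{Q_{\min}},0\right),\quad\tau=\frac{2\sqrt{1+\delta}}{1-\delta},\quad\rho=\frac{\sqrt2\delta}{1-\delta}. \tag{4}
$$

If $\delta<1/(\sqrt2c+1)$, then

$$
\|\boldsymbol e_{\mathrm{est}}-\boldsymbol e\|_2\le\frac1{1-c\rho}\left\{(1+c)\tau\varepsilon+\frac2{\sqrt K}(1+\rho)I\right\}. \tag{5}
$$

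The proof in [1] has two parts. One derives an $\ell_1$ inequality for the error from the optimality of $\boldsymbol e_{\mathrm{est}}$. The other converts it into (5) by the block argument of [3]. We reprove the first part in a few lines and replace the second.

## 4. Proposed Analysis

### 4.1 Error Bound

Our argument leads directly to the following statement.

**Theorem 2:** In the setting of Section 2, let $c\ge0$ be any number such that

$$
\sum_{\ell=1}^L\sum_{j\in\mathcal J_\ell}\tilde r_{\ell,j}^2\le c^2K,\quad\text{where}\quad\tilde r_{\ell,j}=\max\left(\frac{Q_j-2q_{\ell,j}}{Q_{\min}},0\right), \tag{6}
$$

and let $\gamma=\sqrt{1+c^2}$. If $\delta<1/\gamma$, then

$$
\|\boldsymbol e_{\mathrm{est}}-\boldsymbol e\|_2\le\frac{2\gamma\sqrt{1+\delta}\,\varepsilon+2I/\sqrt K}{1-\gamma\delta}. \tag{7}
$$

*Proof.* Given in the Appendix. □

Theorem 1 follows at once. Since $\tilde r_{\ell,j}\le r_{\ell,j}$, the constant $c$ in (4) satisfies (6). Multiplying the numerator and denominator by $1-\delta$ turns the right side of (5) into

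$$
\frac{2(1+c)\sqrt{1+\delta}\,\varepsilon+\{1+(\sqrt2-1)\delta\}\,2I/\sqrt K}{1-(\sqrt2c+1)\delta}. \tag{8}
$$

Because $\gamma\le1+c\le\sqrt2c+1$, the hypothesis of Theorem 1 implies $\delta<1/\gamma$, and the bound (7) is at most (8). The same reasoning applies to every $c$ satisfying (6). In particular, it covers the smaller constant built from $Q_j-2q_{\ell,j}$, which is the quantity that occurs in the proof in [1].

For $\ell_1$ optimization, where $q_{0,j}=1$ and all other weights vanish, we may take $c=1$, and we have $I=0$. Theorem 2 then states that $\delta<1/\sqrt2$ implies

$$
\|\boldsymbol e_{\mathrm{est}}-\boldsymbol e\|_2\le\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\delta}\,\varepsilon. \tag{9}
$$

This is the bound of [6, Theorem 2.1] for order $2K$ and exactly sparse vectors. The constant $1/\sqrt2$ cannot be increased uniformly in $K$ [11]. Thresholds of the form $1/\sqrt{1+c^2}$ also appear in [8] and [9], so our contribution is the proof rather than the form of the threshold.

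### 4.2 Replacement by One Sparse Vector

Write the error as $\boldsymbol\xi=\boldsymbol u+\boldsymbol z$, where $\boldsymbol z$ collects its small entries on $\mathcal J_0$. The inner product $\langle\boldsymbol H\boldsymbol u,\boldsymbol H\boldsymbol\xi\rangle$ is linear in $\boldsymbol z$, with coefficient vector $\boldsymbol H^{\mathrm T}\boldsymbol H\boldsymbol u$. It does not increase if we move the mass of $\boldsymbol z$ to the positions where these coefficients are largest in magnitude and give it the opposite signs. This turns $\boldsymbol\xi$ into a $2K$-sparse vector $\boldsymbol p$, to which RIP applies directly:

$$
\|\boldsymbol u\|_2^2-\delta\|\boldsymbol u\|_2\|\boldsymbol p\|_2\le\langle\boldsymbol H\boldsymbol u,\boldsymbol H\boldsymbol p\rangle\le\langle\boldsymbol H\boldsymbol u,\boldsymbol H\boldsymbol\xi\rangle\le2\varepsilon\sqrt{1+\delta}\,\|\boldsymbol u\|_2. \tag{10}
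$$

This chain is the only use of RIP in the proof.

### 4.3 Relation to Earlier Proofs

The block proof in [1], [3] compares each block with the preceding one, splits the leading part in two, estimates the cross terms separately, and sums over the blocks. The proof in [6] establishes a convex decomposition by induction and inserts it into a quadratic identity with a tuned parameter. It then solves a quadratic inequality and bounds the remaining entries separately. In our proof, (10) takes the place of these steps. It treats the diagonal and cross terms together, which also accounts for the improvement over (5).

Several ingredients are borrowed. The optimality inequality (A·2) is from [1], testing against $\boldsymbol H\boldsymbol u$ and polarization are from [3], and the splitting of the error at a threshold is from [6]. Inequality (A·5) is the classical greedy bound for the continuous knapsack problem [12]. It is the dual form of the polytope lemma of [6], and a related inner-product estimate appears in [13]. To our knowledge, the new step is to use this bound to construct the single vector $\boldsymbol p$ and then polarize the non-orthogonal pair $\boldsymbol u,\boldsymbol p$. The Appendix proves everything it uses.

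## 5. Conclusion

We have proved the SOAV error bound of [1] by comparing the reconstruction error with one sparse vector. The proof uses only the triangle and Cauchy–Schwarz inequalities, a greedy choice of indices, and the polarization identity. In the setting of Section 2, it yields the bound (7) whenever $\delta_{2K}<1/\sqrt{1+c^2}$.

## References

[1] R. Hayakawa and K. Hayashi, "Error recovery for massive MIMO signal detection via reconstruction of discrete-valued sparse vector," IEICE Trans. Fundamentals, vol.E100-A, 2017. DOI: 10.1587/transfun.E100.A.2671.

[2] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," IEEE Signal Process. Lett., vol.22, no.10, pp.1575–1579, 2015.

[3] E.J. Candès, "The restricted isometry property and its implications for compressed sensing," C.R. Acad. Sci., ser. I, vol.346, pp.589–592, 2008.

[4] S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Chapter 6, Birkhäuser, 2013.

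[5] A.S. Bandeira, A. Singer, and T. Strohmer, Mathematics of Data Science, Section 15.3, arXiv:2607.11938, 2026.

[6] T.T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," IEEE Trans. Inf. Theory, vol.60, no.1, pp.122–132, 2014.

[7] G. Xu and Z. Xu, "On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals," arXiv:1305.6021, 2013.

[8] W. Chen and Y. Li, "Recovery of signals under the high order RIP condition via prior support information," arXiv:1603.03464, 2016.

[9] Y. Traonmilin and R. Gribonval, "Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all," arXiv:1510.00504, 2015.

[10] R.Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[11] M.E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," IEEE Trans. Inf. Theory, vol.55, no.5, pp.2203–2214, 2009.

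[12] G.B. Dantzig, "Discrete-variable extremum problems," Oper. Res., vol.5, no.2, 1957.

[13] T.T. Cai and A. Zhang, "Compressed sensing and affine rank minimization under restricted isometry," IEEE Trans. Signal Process., vol.61, no.13, pp.3279–3290, 2013.

## Appendix: Proof of Theorem 2

Put $\boldsymbol\xi=\boldsymbol e_{\mathrm{est}}-\boldsymbol e$. Both vectors are feasible for (1), so $\|\boldsymbol H\boldsymbol\xi\|_2\le2\varepsilon$.

**First, we use optimality.** For $f_j(x)=\sum_{\ell=0}^Lq_{\ell,j}|x-b_\ell|$, the triangle inequality applied to each term gives

$$
f_j(e_j+\xi_j)-f_j(e_j)\ge\begin{cases}Q_j|\xi_j|-2f_j(0)&(j\in\mathcal J_0),\\ q_{\ell,j}|\xi_j|-(Q_j-q_{\ell,j})|\xi_j|&(j\in\mathcal J_\ell,\ \ell\ge1).\end{cases} \tag{A·1}
$$

The left sides sum to at most zero, and $\sum_{j\in\mathcal J_0}f_j(0)=Q_{\min}I$. Summing over $j$, dividing by $Q_{\min}$, and using the Cauchy–Schwarz inequality with (6), we get

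$$
\|\boldsymbol\xi_{\mathcal J_0}\|_1\le\sum_{\ell=1}^L\sum_{j\in\mathcal J_\ell}\tilde r_{\ell,j}|\xi_j|+2I\le c\sqrt K\,\|\boldsymbol\xi_{\mathcal J_0^{\mathrm c}}\|_2+2I. \tag{A·2}
$$

**Next, we separate the small entries.** Define

$$
\alpha=\|\boldsymbol\xi_{\mathcal J_0}\|_1/K,\qquad\mathcal S=\{j\in\mathcal J_0\mid|\xi_j|\le\alpha\},\qquad k=K-|\mathcal J_0\setminus\mathcal S|,
$$

$$
\boldsymbol z=\boldsymbol\xi_{\mathcal S},\qquad\boldsymbol u=\boldsymbol\xi_{\mathcal S^{\mathrm c}},\qquad M=\sqrt{\|\boldsymbol u\|_2^2+K\alpha^2}.
$$

Each of the $K-k$ indices in $\mathcal J_0\setminus\mathcal S$ contributes more than $\alpha$ to $\|\boldsymbol\xi_{\mathcal J_0}\|_1=K\alpha$, and $|\mathcal J_0^{\mathrm c}|\le K$. Hence

$$
0\le k\le K,\qquad\|\boldsymbol z\|_1\le k\alpha,\qquad|\mathcal S^{\mathrm c}|\le2K-k. \tag{A·3}
$$

(If $\alpha=0$, then $\mathcal S=\mathcal J_0$ and $k=K$.) We have $\|\boldsymbol z\|_2^2\le\alpha\|\boldsymbol z\|_1\le K\alpha^2$. Since $\mathcal J_0^{\mathrm c}\subset\mathcal S^{\mathrm c}$, (A·2) gives $\sqrt K\alpha\le c\|\boldsymbol u\|_2+2I/\sqrt K$. These two facts and the triangle inequality in $\mathbb R^2$ yield

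$$
\|\boldsymbol\xi\|_2\le M\le\gamma\|\boldsymbol u\|_2+2I/\sqrt K. \tag{A·4}
$$

**Then, we replace $\boldsymbol z$ by a sparse vector.** Let $\boldsymbol w=\boldsymbol H^{\mathrm T}\boldsymbol H\boldsymbol u$. Let $\mathcal R$ consist of $k$ indices of $\mathcal S$ with the largest $|w_j|$, or of all of $\mathcal S$ if $|\mathcal S|<k$. Let $\lambda$ be the largest $|w_j|$ on $\mathcal S\setminus\mathcal R$, with $\lambda=0$ if that set is empty. Then $\lambda k=\lambda|\mathcal R|$, and $|w_j|-\lambda$ is nonnegative on $\mathcal R$ and nonpositive on $\mathcal S\setminus\mathcal R$. Therefore

$$
|\langle\boldsymbol w,\boldsymbol z\rangle|\le\lambda\|\boldsymbol z\|_1+\sum_{j\in\mathcal S}(|w_j|-\lambda)|z_j|\le\lambda k\alpha+\sum_{j\in\mathcal R}(|w_j|-\lambda)\alpha=\alpha\sum_{j\in\mathcal R}|w_j|. \tag{A·5}
$$

Set $\boldsymbol p=\boldsymbol u-\alpha\,\mathrm{sgn}(\boldsymbol w_{\mathcal R})$, with the sign taken entrywise and $\mathrm{sgn}(0)=0$. By (A·5), $\langle\boldsymbol w,\boldsymbol p\rangle\le\langle\boldsymbol w,\boldsymbol\xi\rangle$. Moreover, $\boldsymbol u$ vanishes on $\mathcal R$, and $|\mathcal R|\le K$. Thus

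$$
\langle\boldsymbol H\boldsymbol u,\boldsymbol H\boldsymbol p\rangle\le\langle\boldsymbol H\boldsymbol u,\boldsymbol H\boldsymbol\xi\rangle,\qquad\langle\boldsymbol u,\boldsymbol p\rangle=\|\boldsymbol u\|_2^2,\qquad\|\boldsymbol p\|_2\le M. \tag{A·6}
$$

Both $\boldsymbol u$ and $\boldsymbol p$ are supported on $\mathcal S^{\mathrm c}\cup\mathcal R$, which has at most $2K$ elements by (A·3).

**Finally, we apply RIP.** For unit vectors $\boldsymbol x,\boldsymbol x'$ supported on this set, polarization and (2) give

$$
4\langle\boldsymbol H\boldsymbol x,\boldsymbol H\boldsymbol x'\rangle\ge(1-\delta)\|\boldsymbol x+\boldsymbol x'\|_2^2-(1+\delta)\|\boldsymbol x-\boldsymbol x'\|_2^2=4\langle\boldsymbol x,\boldsymbol x'\rangle-4\delta. \tag{A·7}
$$

Rescaling this to $\boldsymbol u,\boldsymbol p$ and using (A·6), we obtain

$$
\|\boldsymbol u\|_2^2-\delta\|\boldsymbol u\|_2M\le\langle\boldsymbol H\boldsymbol u,\boldsymbol H\boldsymbol p\rangle\le\|\boldsymbol H\boldsymbol u\|_2\|\boldsymbol H\boldsymbol\xi\|_2\le2\varepsilon\sqrt{1+\delta}\,\|\boldsymbol u\|_2. \tag{A·8}
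$$

Hence $\|\boldsymbol u\|_2\le\delta M+2\varepsilon\sqrt{1+\delta}$, which also holds if $\boldsymbol u=\boldsymbol 0$. Substitution into (A·4) gives

$$
(1-\gamma\delta)M\le2\gamma\sqrt{1+\delta}\,\varepsilon+2I/\sqrt K.
$$

Since $\gamma\delta<1$ and $\|\boldsymbol\xi\|_2\le M$, this proves (7). □
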